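# The sup-norm minimax constant in density estimation under limited independence

Claude

*Autonomous unpublished manuscript*

We find the exact asymptotics of the minimax sup-norm risk for a Hölder density of any smoothness $\beta>0$ when the $n$ observations are only $k$-wise independent and $k\to\infty$. The constant known for independent data remains valid if and only if $k\ge(1-o(1))\log n/(2\beta+1)$. Below this threshold the risk is larger by an explicit factor, which comes from the growth of Hermite polynomials beyond their zeros. We also find the exact price of not knowing $k$. An estimator that is efficient for independent data must lose a further factor, equal to $2^{1/(2\beta+1)}$ when $k=o(\log n)$, and one estimator attains this bound for all sequences $k\to\infty$.

*Keywords:* adaptation; density estimation; exact constant; Hermite polynomials; $k$-wise independence; uniform norm risk

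## 1. Introduction and main results

Korostelev and Nussbaum (1999) obtained the exact minimax constant for estimating a Hölder density in the uniform norm, after Korostelev (1993) and Donoho (1994) had done so in Gaussian models. Their result is a counterpart of the $L_2$ bound of Pinsker (1980), but the two use independence very differently. The integrated quadratic risk of a linear estimator depends only on the laws of pairs of observations. The sup-norm bound rests on a moment generating function, and so on moments of every order. We ask how much independence the sup-norm constant needs, and what replaces it when less is available.

Fix $\beta,L>0$, and let $\ell$ be the largest integer strictly below $\beta$. Write $\Sigma_0(\beta,L)$ for the functions on $\mathbb R$ with
$$|g^{(\ell)}(x)-g^{(\ell)}(y)|\le L|x-y|^{\beta-\ell},$$
and $\Sigma=\Sigma(\beta,L)$ for the probability densities on $[0,1]$ that satisfy this condition there. Put
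$$B_*=\max_{f\in\Sigma}\|f\|_\infty,\qquad A_\beta=\max\{g(0):g\in\Sigma_0(\beta,1),\ \|g\|_2\le1\}.$$
A loss function is a continuous non-decreasing function $w$ on $[0,\infty)$, of at most polynomial growth, with $w(0)=0$. Korostelev and Nussbaum proved that, for independent observations, the minimax risk for the loss $w(\psi_n^{-1}\|\hat f_n-f\|_\infty)$ tends to $w(C)$, where
$$\psi_n=\Big(\frac{\log n}{n}\Big)^{\beta/(2\beta+1)},\qquad C=A_\beta\Big(\frac{2B_*L^{1/\beta}}{2\beta+1}\Big)^{\beta/(2\beta+1)}.$$

For $2\le k\le n$, let $\mathcal P_k(f)$ be the set of laws of $(X_1,\dots,X_n)$ under which any $k$ of the observations are independent with density $f$. Thus $\mathcal P_n(f)$ contains only the product law $P_f^n$. Such samples arise in simulation and hashing, since they can be generated from only $k$ independent variables (cf. Joffe 1974).

Let $m=[k/2]$ be the integer part of $k/2$, and define
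$$I_m(a)=\int_0^a\Big(x-\sqrt{(x^2-4m)_+}\Big)\,dx,\qquad a\ge0. \tag{1}$$
Explicitly,
$$I_m(a)=a^2/2\quad(a\le2\sqrt m),\qquad I_m(2\sqrt m\cosh t)=m(1+2t+e^{-2t})\quad(t\ge0). \tag{2}$$
To a noise level of $a$ standard deviations we attach a bandwidth and an error,
$$h(a)=\Big(\frac{B_*a^2}{L^2n}\Big)^{1/(2\beta+1)},\qquad \rho(a)=A_\beta L\,h(a)^\beta. \tag{3}$$
Let $a_k$ and $a_*$ be the unique positive solutions of
$$I_m(a_k)=\log\frac1{h(a_k)},\qquad \frac{a_*^2}2=\log\frac1{h(a_*)}. \tag{4}$$
All these quantities depend on $n$, and $\rho(a_*)\sim C\psi_n$.

**Theorem 1.** *Let $k=k_n\to\infty$. For all $\beta,L>0$ and every loss function $w$,*
$$\lim_{n\to\infty}\ \inf_{\hat f_n}\ \sup_{f\in\Sigma}\ \sup_{P\in\mathcal P_k(f)}\mathrm E_P\,w\big(\|\hat f_n-f\|_\infty/\rho(a_k)\big)=w(1).$$

Let $r_{n,k}$ be the same minimax risk with $\psi_n$ in place of $\rho(a_k)$.

**Corollary.** (i) *If $(2\beta+1)k/\log n\to\kappa\in(0,\infty]$, then*
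$$r_{n,k}\to w\big(C\,\Phi(\kappa)^{\beta/(2\beta+1)}\big).$$
*Here $\Phi(\kappa)=1$ for $\kappa\ge1$, while for $\kappa<1$*
$$\Phi(\kappa)=\frac{1+\cosh s}{1+s+e^{-s}}>1,\qquad\text{where } s>0,\quad 1+s+e^{-s}=\frac2\kappa.$$

(ii) *For strictly increasing $w$ and any sequence $k$, we have $r_{n,k}\to w(C)$ if and only if $\liminf k/\log n\ge1/(2\beta+1)$.*

(iii) *If $k\to\infty$ and $k=o(\log n)$, then*
$$\rho(a_k)\sim A_\beta\Big(\frac{B_*L^{1/\beta}m}{e}\Big)^{\beta/(2\beta+1)}n^{-\beta/(2\beta+1+1/m)}.$$

For instance, half the critical amount of independence costs a factor $\Phi(1/2)\approx2.64$ in sample size.

The estimator in Theorem 1 uses $k$. One would prefer an estimator that loses nothing for independent data and is as accurate as possible otherwise. Call $\hat f_n$ *efficient under independence* if
$$\sup_{f\in\Sigma}P_f^n\big(\|\hat f_n-f\|_\infty>(1+\alpha)C\psi_n\big)\to0\quad\text{for every }\alpha>0,$$
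and put
$$R_k=2\rho\Big(\frac{a_k+a_*}2\Big)-\rho(a_*).$$

**Theorem 2.** *If $\hat f_n$ is efficient under independence, then for every sequence $k\to\infty$ and every loss function $w$,*
$$\liminf_{n\to\infty}\ \sup_{f\in\Sigma}\ \sup_{P\in\mathcal P_k(f)}\mathrm E_P\,w\big(\|\hat f_n-f\|_\infty/R_k\big)\ge w(1).$$
*There is an estimator, depending only on $n,\beta,L$ and efficient under independence, whose risk in this display tends to $w(1)$ for all such $k$ and $w$.*

Since $\rho(a)$ is proportional to $a^{2\beta/(2\beta+1)}$, the limit of $R_k/\rho(a_k)$ exceeds $1$ whenever $\kappa<1$. It equals $2^{1/(2\beta+1)}$ if $k=o(\log n)$. We do not determine exact constants for bounded $k$.

Uniform convergence of density estimators for dependent data has mostly been studied under mixing conditions, at the level of rates (see, e.g., Hansen 2008). For a single sum, Schmidt, Siegel and Srinivasan (1995) showed that Chernoff bounds at probability $\delta$ survive under $O(\log(1/\delta))$-wise independence, and Bun and Steinke (2014) proved this order necessary. These results leave constant factors open and do not address the existence of better estimators. Indeed, the usual $k$th moment bound yields $C$ only from twice the threshold in the Corollary onwards.

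We use several ideas from that literature. Orthogonal polynomials were applied to $k$-wise independence by Benjamini, Gurel-Gurevich and Peled (2012). Bun and Steinke combined linear programming duality with weighted polynomial inequalities. O'Donnell and Zhao (2018) used duality and hypercontractivity to make a given law $k$-wise independent by a small admixture. Their bound contains a factor $e^k$, which would change our constants. The main step below, Lemma 6, achieves such a correction with a loss of only $e^{O(\sqrt k)}$ for the laws that we need.

Sections 2 and 3 contain the upper and lower bounds. Some analytic lemmas and the proof of the Corollary are in the Appendix. Throughout, $k\to\infty$ and $n$ is sufficiently large. The letter $c$ denotes varying positive constants that depend only on $\beta$, $L$ and, in Section 3, on a parameter $\alpha$.

## 2. Upper asymptotic bounds

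The function $I_m$ enters through the following inequality.

**Lemma 1.** *Let $j\ge1$, and let $\xi_1,\dots,\xi_n$ be $2j$-wise independent and centred, with $\sum\mathrm E\xi_i^2\le1$ and $|\xi_i|\le(27j^{3/2})^{-1}$. Then $Z=\sum\xi_i$ satisfies*
$$P(|Z|\ge x)\le80\,j\,e^{-I_j(x)},\qquad x\ge2\sqrt j.$$

***Proof.*** Let $\mathrm{He}_j$ be the monic Hermite polynomial for the standard normal law. Since $\mathrm{He}_j^2$ has degree $2j$, we may compute $\mathrm E\,\mathrm{He}_j(Z)^2$ as if the $\xi_i$ were independent. Put $x_0=3\sqrt j$. The inequality $e^y\le1+y+y^2/2+|y|^3/2$ for $|y|\le1$ then gives
$$\mathrm Ee^{\lambda Z}\le2e^{\lambda^2/2},\qquad|\lambda|\le x_0.$$

Cramér's inequality states that $\mathrm{He}_j(y)^2\le2\,j!\,e^{y^2/2}$ for all real $y$ (Abramowitz and Stegun 1964, 22.14.17). For $|y|\le x_0$ we have $e^{y^2/2}\le\int_{-x_0}^{x_0}e^{\lambda y-\lambda^2/2}d\lambda$. Hence the event $|Z|\le x_0$ contributes at most $8x_0\,j!$ to the expectation.

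For $|y|>x_0$, Lemma A.2 gives
$$\mathrm{He}_j(y)^2\le y^{2j}\le x_0^{2j}e^{x_0(|y|-x_0)}.$$
The remaining contribution is therefore at most $4(9je^{-9/2})^j\le4\,j!$. Thus $\mathrm E\,\mathrm{He}_j(Z)^2\le28\sqrt j\,j!$. Markov's inequality and the lower bound in Lemma A.2 complete the proof. □

We need two known facts about optimal recovery (Donoho 1994; Leonov 1997; see Section 2 of Korostelev and Nussbaum 1999). The maximum defining $A_\beta$ is attained by a compactly supported function $g_0$. Moreover, $K=g_0/\int g_0$ satisfies
$$\Big|\int Kv-v(0)\Big|\le A_\beta-\|K\|_2,\qquad v\in\Sigma_0(\beta,1).$$
Let $S\ge1$ be such that $K$ vanishes outside $[-S,S]$. Choose also a bounded kernel $K_0$ on $[0,1]$ with $|\int K_0v-v(0)|\le A_\beta/2$ on $\Sigma_0(\beta,1)$. A one-sided kernel of order $\ell$, sufficiently contracted, has this property.

Put $a_{\max}=c_0\sqrt n$, with a constant $c_0\le1/2$ so small that $h(2a_{\max})\le1/(2S+\ell+2)$. Define
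$$\epsilon(a)=\frac{\log a}{\log n},\qquad b_0=3,\qquad b_{i+1}=(1+\epsilon(b_i))\,b_i.$$
We call the numbers $b_i\le2a_{\max}$ *levels*. For a level $b$, write $h=h(b)$, and let $G_b$ be the grid that divides $[0,1]$ into $\lceil1/(\epsilon(b)h)\rceil$ equal parts.

At inner grid points $x\in[Sh,1-Sh]$ put $K_x=K$ and $\nu_x=\|K\|_2$. At the remaining points put $\nu_x=A_\beta/2$, with $K_x=K_0$ near $0$ and $K_x=K_0(-\,\cdot)$ near $1$. In all cases, by rescaling,
$$\Big|\int K_x(y)v(x+hy)\,dy-v(x)\Big|\le(A_\beta-\nu_x)Lh^\beta,\qquad v\in\Sigma_0(\beta,L). \tag{5}$$
This also applies to functions on $[0,1]$, since $v^{(\ell)}$ can be continued by constants. For $g\in\Sigma$ let
$$Z_{b,x}(g)=\frac1{\nu_x\sqrt{B_*nh}}\sum_{i=1}^n\Big\{K_x\Big(\frac{X_i-x}h\Big)-\int K_x\Big(\frac{y-x}h\Big)g(y)\,dy\Big\},$$
and introduce the confidence sets
$$\mathcal S(a)=\{g\in\Sigma:\ |Z_{b,x}(g)|\le a\ \text{ for all levels }b\ge a/2\text{ and all }x\in G_b\}.$$

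**Lemma 2.** *There is a constant $c_1$ such that, if $a_*\le a'\le a\le a_{\max}$, $g\in\mathcal S(a)$ and $\tilde g\in\mathcal S(a')$, then*
$$\|g-\tilde g\|_\infty\le2\rho\Big(\frac{a+a'}2\Big)+c_1\epsilon(a)^{\beta\wedge1}\rho(a).$$

***Proof.*** Let $\bar a=(a+a')/2$, and let $b$ be the smallest level not below $\bar a$. Then $b\le(1+\epsilon(a))\bar a$ and $\epsilon(b)\le2\epsilon(a)$. This level occurs in the definitions of both sets. With $v=(g-\tilde g)/2$, $h=h(b)$ and $x\in G_b$, we therefore have
$$\Big|\int K_x(y)v(x+hy)\,dy\Big|\le\nu_x\,b\sqrt{B_*/(nh)}=\nu_xLh^\beta.$$
By (5), $|v|\le\rho(b)$ on $G_b$. Lemma A.4 gives $\|v\|_\infty\le(1+c\,\epsilon(b)^{\beta\wedge1})\rho(b)$, which implies the assertion. □

**Lemma 3.** *Let $\mu=\min(m,[a_k^2/4])$, and fix an integer $j\ge4$. Then $\mu\to\infty$, and there is a constant $c(j)$ such that*
$$P\big(f\notin\mathcal S(ua_k)\big)\le c\mu^3u^{-2\mu}+c(j)(\log n)^{3-j}u^{-2j}$$
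*for all $f\in\Sigma$, $P\in\mathcal P_k(f)$ and $1\le u\le a_{\max}/a_k$.*

***Proof.*** We use Lemma A.1 repeatedly. Since $a_k\ge a_*$, we have $\min(m,\log n)\le c\mu$. Since $a_k\ge2\sqrt\mu$, we have $2\mu\le I_\mu(a_k)\le\log n$. If $\mu<m$, then $2\mu\ge a_k^2/2-2$, so in every case $I_\mu(a_k)\ge I_m(a_k)-2$. Consequently
$$e^{-I_\mu(ua_k)}\le e^2h(a_k)\,u^{-2\mu}. \tag{6}$$
Put $\epsilon=\epsilon(a_k/2)$. From $\log n\le cI_m(a_k)\le cm\log a_k$ we get $1/\epsilon\le c\min(m,\log n)\le c\mu$.

The summands of $Z_{b,x}(f)$ are centred and bounded by $cn^{-\beta/(2\beta+1)}$. As $f\le B_*$, their variances add up to at most $1$ at inner points and at most $c$ at the other points.

Successive levels $b\ge a_k/2$ have ratio at least $1+\epsilon$. The number of pairs $(b,x)$ at these levels is thus at most $c\epsilon^{-2}/h(a_k)$. Lemma 1 with index $\mu$, together with (6), bounds the total contribution of the inner points by $c\mu^3u^{-2\mu}$.

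There are at most $c(\log n)^2$ levels, each with at most $c\log n$ other points. At such a point, apply Lemma 1 with the fixed index $j$ to $Z_{b,x}(f)/c$. This gives a probability of at most $c(j)(ua_k)^{-2j}$. Since $a_k^2\ge(\log n)/c$, the lemma follows. □

***Proof of Theorems 1 and 2: upper risk bounds.*** Take $a_0=a_k$ for Theorem 1 and $a_0=a_*$ for Theorem 2. For $a_0\le a\le a_{\max}$ put
$$R(a)=2\rho\Big(\frac{a+a_0}2\Big)-\rho(a_0)+c_1\epsilon(a)^{\beta\wedge1}\rho(a).$$
Concavity of $\rho$ gives
$$\rho\Big(\frac{a+a_0}2\Big)+\rho\Big(\frac{a'+a_0}2\Big)\ge\rho(a_0)+\rho\Big(\frac{a+a'}2\Big),\qquad a,a'\ge a_0.$$
By Lemma 2, it follows that
$$\|g-\tilde g\|_\infty\le R(a)+R(a'),\qquad g\in\mathcal S(a),\ \tilde g\in\mathcal S(a'). \tag{7}$$

Define $f_n^*(x)$ by truncating
$$\sup\{g(x)-R(a):\ a_0\le a\le a_{\max},\ g\in\mathcal S(a)\}$$
to $[0,B_*]$, with $\sup\emptyset=-\infty$. This reconciles a family of confidence statements, in the spirit of Lepski (1990). As $\Sigma$ is compact, $f_n^*(x)$ is an upper semicontinuous function of finitely many kernel sums, and so is measurable. For $a_0=a_*$ it does not depend on $k$. By (7),
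$$f\in\mathcal S(a)\quad\Longrightarrow\quad\|f_n^*-f\|_\infty\le R(a). \tag{8}$$

Let $R^0=2\rho((a_k+a_0)/2)-\rho(a_0)$. This equals $\rho(a_k)$ in Theorem 1 and $R_k$ in Theorem 2, and $R^0\ge\rho(a_k)$ by concavity. For fixed $u>1$ we have $\epsilon(ua_k)\to0$ by Lemma A.1, so that $R(ua_k)\le(2u-1+o(1))R^0$. Lemma 3 and (8) now show that
$$P\big(\|f_n^*-f\|_\infty>(1+\alpha)R^0\big)\to0 \tag{9}$$
for every $\alpha>0$, uniformly in $f$ and $P\in\mathcal P_k(f)$. With $k=n$ this gives efficiency under independence.

Next, $R(ua_k)\le cuR^0$ for $1\le u\le a_{\max}/a_k$. For larger $u$, the error is always at most $B_*\le c\rho(a_{\max})\le cuR^0$. Hence, for each fixed $j\ge4$,
$$P\big(\|f_n^*-f\|_\infty>cuR^0\big)\le c(j)u^{-2j},\qquad u\ge2.$$
The losses are therefore uniformly integrable, and by (9) the upper limit of the risk is at most $w(1)$. □

## 3. Lower asymptotic bounds

Like Korostelev and Nussbaum, we place bumps of unknown sign in many small cells on which the density is close to $B_*$. We then make a few cells *blank*, by giving their data a law that does not depend on the sign. The task is to show that the resulting sample is close in total variation to a $k$-wise independent one. We begin with the duality behind this.

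**Lemma 4.** *Let $\nu$ be a signed measure on a finite set $\Omega\subset\mathbb R^d$. Suppose that $\int p\,d\nu\ge0$ for every polynomial $p$ of degree at most $k$ that is non-negative on $\Omega$. Then some non-negative measure on $\Omega$ has the same moments of degree $0,\dots,k$ as $\nu$.*

***Proof.*** The moment vectors of non-negative measures on $\Omega$ form a finitely generated, hence closed, convex cone. A hyperplane separating the moment vector of $\nu$ from this cone would give a polynomial that violates the assumption. □

Fix $\alpha\in(0,1/4)$, and take $B,T,J,f_*,g$ from Lemma A.5. Let $a_-=a_k$. Let $a_+=a_k$ for Theorem 1 and $a_+=a_*$ for Theorem 2. Put
$$\bar a=\frac{a_++a_-}2,\quad h=h(\bar a),\quad M=\Big[\frac{|J|}{2Th}\Big],\quad N=2TBnh,\quad\delta=\frac{Lh^\beta}B.$$
Then $M\asymp1/h(a_k)=n^{(1+o(1))/(2\beta+1)}$, and both $N$ and $1/\delta$ exceed a positive power of $n$. Choose $M$ disjoint cells $[x_j-Th,x_j+Th)$ in $J$. For $\theta\in\{-1,1\}^M$, the function
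$$f_\theta(x)=f_*(x)+Lh^\beta\sum_{j=1}^M\theta_j\,g\Big(\frac{x-x_j}h\Big)$$
belongs to $\Sigma$, and
$$f_\theta(x_j)=f_*(x_j)+\theta_j\Delta,\qquad\Delta=Lh^\beta g(0)\ge(1-2\alpha)\rho(\bar a). \tag{10}$$

We first reduce each cell to a finite alphabet. Cover the range of $g$ by a finite grid with nodes $v_i$, and let $\chi_i$ be its piecewise linear hat functions. Thus $\sum\chi_i(y)=1$ and $\sum v_i\chi_i(y)=y$ on the range of $g$. On $[-T,T]$ write $\chi_i\circ g/(2T)=\pi_i\varphi_i$, where $\varphi_i$ is a probability density. Discard the indices with $\pi_i=0$ and number the others $1,\dots,D$. Then $\sum\pi_i=1$ and $\sum\pi_iv_i=0$. For a sufficiently fine grid, independent of $n$, we also have
$$\sum\pi_iv_i^2<(1-\alpha)^2\frac B{2TB_*}. \tag{11}$$

Put $\pi_i^\pm=\pi_i(1\pm\delta v_i)$. An observation with density $f_\theta$ can be generated as follows.

1. Draw a *label* in $\{0,\dots,M\}$, each $j\ge1$ having probability $2TBh$.
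2. If the label is $0$, draw the observation from the density proportional to $f_*-B\mathbf 1_{\text{cells}}$.
3. If the label is $j\ge1$, draw a *letter* $i$ from $\pi^{\theta_j}$, and return $x_j+hY$, where $Y$ has density $\varphi_i$.

Only the choice of the letter involves $\theta$.

The labels of the $n$ observations will always be independent. Let $N_j$ be the number of labels equal to $j$. Call the labels *regular* if $|N_j-N|\le\sqrt N\log n$ for $j=1,\dots,M$. By Bernstein's inequality this has probability tending to $1$. We condition on regular labels until the end of Lemma 7, and all bounds are uniform in them.

Let $\Omega_j$ be the set of vectors in $\mathbb Z_{\ge0}^D$ with sum $N_j$. Let $P_j^\pm$ be the multinomial law on $\Omega_j$ with probabilities $\pi^\pm$. For independent observations, this is the law of the letter counts in cell $j$.

To define the law of a blank cell, equip $V=\{x\in\mathbb R^D:\sum x_i=0\}$ with the Euclidean norm $|x|^2=\sum x_i^2/\pi_i$. Put $\Lambda=V\cap\mathbb Z^D$, $\Gamma=N^{-1/2}\Lambda$ and $\gamma=(\pi_iv_i)_{i\le D}$. Let $u^\pm$ be a point of $\Gamma$ nearest to $\mp(a_\pm/\bar a)\sqrt N\delta\gamma$. Since $N\delta^2=2TB_*\bar a^2/B$, inequality (11) yields
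$$|u^\pm|\le(1-\alpha)a_\pm. \tag{12}$$
Let $y_j^+\in\Omega_j$ be nearest to $N_j\pi^+$, and put $y_j^-=y_j^++\sqrt N(u^+-u^-)$. Then
$$y_j^--N_j\pi^-=2(N_j-N)\delta\gamma+O(1),$$
so that $|y_j^\pm-N_j\pi^\pm|\le\sqrt N$ for both signs.

For any $u\in V$, let $U_j^\pm(u)$ be the uniform law on the finite set
$$y_j^\pm+\sqrt Nu+\{z\in\Lambda:|z|\le\sqrt N\}.$$
By construction,
$$U_j^+(u^+)=U_j^-(u^-)=:U_j.$$
This is the law of the counts in a blank cell. It is supported in $\Omega_j$, as are $U_j^+(-u^+)$ and $U_j^-(-u^-)$, because all coordinates involved are integers of size $N\pi_i(1+o(1))$.

Stirling's formula gives
$$P_j^\pm(\{y\})\asymp N^{-(D-1)/2}\exp\big(-|y-N_j\pi^\pm|^2/2N\big)$$
uniformly for $y\in\Omega_j$ with $|y-N_j\pi^\pm|\le3\sqrt{N\log n}$. The support of $U_j^\pm(u)$ has of the order of $N^{(D-1)/2}$ points. Hence
$$\frac{dU_j^\pm(u)}{dP_j^\pm}\le c\exp\big((|u|+2)^2/2\big),\qquad u\in\Gamma,\quad|u|\le2\sqrt{\log n}. \tag{13}$$

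In the next three lemmas we fix a sign and drop it from the notation, writing $u_0$ for $u^\pm$. For a set $\mathcal J\subset\{1,\dots,M\}$ let
$$\Pi_t=\bigotimes_{j\in\mathcal J}\big((1-t)P_j+tU_j\big).$$

Lemmas 5 and 6 concern the case $a_\pm=a_k>a_*$. Put $H=e^{I_m(a_k)}=1/h(a_k)$ and $H_0=e^{I_m(|u_0|)}$. Here $a_k>2\sqrt m$, so $(1-\alpha)^2a_k^2\ge2m$. Lemma A.1 and (12) give
$$M\asymp H,\qquad e^{2m}\le H\le n,\qquad H_0\le(1-\alpha)^{2m}H. \tag{14}$$
In particular, $\Gamma$ is fine enough for Lemma A.3, and (13) implies
$$\frac{dU_j(u)}{dP_j}\le W(u):=e^{c\sqrt m}e^{|u|^2/2},\qquad u\in\Gamma,\quad|u|\le2\sqrt m+1. \tag{15}$$

**Lemma 5.** *If $q$ is a polynomial of degree at most $k$, non-negative on $\Omega_j$, then*
$$\int q\,dU_j(u_0)+\int q\,dU_j(-u_0)\le e^{c\sqrt m}H_0\int q\,dP_j.$$

***Proof.*** The function $u\mapsto\int q\,dU_j(u)+\int q\,dU_j(-u)$ is an even polynomial on $V$ of degree at most $k$, hence of degree at most $2m$. At the points in (15), its absolute value is at most $2W(u)\int q\,dP_j$. Apply Lemma A.3 with $\sigma=1$. □

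**Lemma 6.** *Fix $\lambda>0$. Let $p$ be a polynomial of total degree at most $k$, non-negative on $\prod_{j\in\mathcal J}\Omega_j$. Then, for $0\le t\le2\lambda/M$,*
$$\int p\,d\Pi_t\le(1+\eta_n)\int p\,d\Pi_0,\qquad\eta_n=\lambda e^{c\sqrt m}(1-\alpha)^m.$$

***Proof.*** Since $\Pi_0$ has full support, we may assume $\int p\,d\Pi_0=1$. For $\zeta\in\mathbb C$ and $u\in V$ put
$$F(\zeta,u)=\int p\ d\bigotimes_{j\in\mathcal J}\big((1-\zeta)P_j+\zeta U_j(u)\big).$$
Expanding $p$ in monomials, each of which involves at most $k$ cells, shows that $F$ is a polynomial of degree at most $k$ in $\zeta$ and at most $k$ in $u$. Write
$$G(\zeta,u)=\tfrac12\big(F(\zeta,u)+F(\zeta,-u)\big)=1+\sum_{s=1}^kG_s(u)\zeta^s.$$
Each $G_s$ is even, so it has degree at most $2m$. We shall bound the terms with $s\ge2$ by extrapolation in $u$, and the linear term by positivity.

*Step 1: a bound at the points in (15).* Take norms and expectations under $\Pi_0$. As a function of the independent letters, $p$ is a sum of functions of at most $k$ letters. Every value of a letter has probability at least $\min_i\pi_i/2$. For such functions, hypercontractivity gives $\|p\|_2\le c^k\|p\|_1$, with $c$ depending only on that lower bound (O'Donnell 2014, Section 10.3). By interpolation,
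$$\|p\|_{2k/(2k-1)}\le\|p\|_1^{1-1/k}\|p\|_2^{1/k}\le c.$$

Let $u$ be as in (15), and write $W=W(u)$. The variables $Y_j=dU_j(u)/dP_j-1$ are independent and centred, with $|Y_j|\le W$ and $\mathrm EY_j^2\le W$. If $3k|\zeta|W\le1$, the inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives
$$\mathrm E|1+\zeta Y_j|^{2k}\le\mathrm E\exp\big(2kY_j\operatorname{Re}\zeta+k|\zeta|^2Y_j^2\big)\le\exp(10k^2|\zeta|^2W).$$
Since $F(\zeta,u)=\mathrm E\,p\prod_j(1+\zeta Y_j)$, Hölder's inequality yields
$$|F(\zeta,u)|\le c\exp(5k|\zeta|^2WM).$$
By (14), $M\le cH$ and $W\le e^{c\sqrt m}H$. It follows that, with a sufficiently large constant in the exponent,
$$|F(\zeta,u)|\le c\qquad\text{for }|\zeta|\le e^{-c\sqrt m}H^{-1/2}e^{-|u|^2/4}.$$

*Step 2: the terms with $s\ge2$.* At the points in (15), Cauchy's estimate now gives
$$|G_s(u)|\le\big(e^{c\sqrt m}H^{1/2}\big)^se^{s|u|^2/4}.$$
For $s\ge2$, Lemma A.3 applies with $\sigma=s/2$ and shows that
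$$|G_s(u_0)|\le\big(e^{c\sqrt m}(HH_0)^{1/2}\big)^s.$$
Put $t_0=e^{-c_2\sqrt m}(HH_0)^{-1/2}$. For a sufficiently large constant $c_2$,
$$\sum_{s\ge2}|G_s(u_0)|\,t_0^s\le1. \tag{16}$$

*Step 3: the linear term.* As $H_0\le H$, we have $t_0\le e^{-c_2\sqrt m}/H_0$. After enlarging $c_2$, Lemma 5 shows that the signed measures
$$(1+t_0)P_j-t_0U_j(u_0),\qquad(1+t_0)P_j-t_0U_j(-u_0)$$
satisfy the assumption of Lemma 4. Each therefore has the same moments, up to degree $k$, as a probability law on $\Omega_j$. Substituting these laws does not change the integrals $F(-t_0,u_0)$ and $F(-t_0,-u_0)$, so both are non-negative. Thus $G(-t_0,u_0)\ge0$, and (16) gives $G_1(u_0)t_0\le2$.

*Step 4: conclusion.* We now have $G(t,u_0)\le4$ on $[0,t_0]$. Both $F(t,u_0)$ and $F(t,-u_0)$ are non-negative there, so $0\le F(t,u_0)\le8$. Markov's inequality for the derivative of a polynomial gives
$$\int p\,d\Pi_t=F(t,u_0)\le1+8k^2t/t_0,\qquad0\le t\le t_0.$$
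For $t\le2\lambda/M$, (14) gives $8k^2t/t_0\le\lambda e^{c\sqrt m}(1-\alpha)^m$. This tends to zero, so such $t$ do lie in $[0,t_0]$. □

**Lemma 7.** *Fix $\lambda>0$. For every $\mathcal J$ and $0\le t\le2\lambda/M$ there is a law $Q$ on $\prod_{j\in\mathcal J}\Omega_j$, with the same moments as $\Pi_0$ up to total degree $k$, such that $\|Q-\Pi_t\|_{\mathrm{TV}}\to0$ uniformly in $\mathcal J$ and $t$. If $a_\pm=a_*$ or $t=0$, one can take $Q=\Pi_0$.*

***Proof.*** The case $t=0$ is trivial. If $a_\pm=a_*$, then (12) and (13) bound $dU_j/dP_j$ by a number
$$W=n^{((1-\alpha)^2+o(1))/(2\beta+1)}=o(M).$$
The $\chi^2$-divergence of $\Pi_t$ from $\Pi_0$ is at most $(1+t^2W)^M-1$, which tends to zero.

Otherwise Lemma 6 applies, and $\Pi_0-(1+\eta_n)^{-1}\Pi_t$ satisfies the assumption of Lemma 4. Let $Q'$ be the resulting non-negative measure, and take $Q=Q'+(1+\eta_n)^{-1}\Pi_t$. This is a probability law with the required moments, at distance at most $\eta_n$ from $\Pi_t$. □

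***Proof of Theorems 1 and 2: lower risk bounds.*** Fix $\lambda>0$ and $\omega\in\{0,\frac12,1\}$, and consider the following auxiliary experiment. Each cell is declared blank with probability $\lambda/M$, independently of the others. A cell that is not blank receives a fair random sign $\theta_j$. A blank cell receives the sign $+1$ with probability $\omega$.

Next draw the $n$ labels. If they are not regular, set all observations to $0$. Otherwise draw the count vectors independently, from $U_j$ in blank cells and from $P_j^{\theta_j}$ in the others. Within each cell, assign the letters to the observations in uniformly random order. Then generate the observations independently from their labels and letters.

The signs of the blank cells are never used. Hence *the joint law of the sample and the set of blank cells does not depend on $\omega$*. Given both, the signs of the blank cells are independent and equal to $+1$ with probability $\omega$.

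Given $\theta$, the cells are blank independently, with a probability $t_+$ if $\theta_j=1$ and $t_-$ if $\theta_j=-1$. By Bayes' formula, $t_\pm\le2\lambda/M$. Given $\theta$ and regular labels, the counts therefore have the law $\Pi_{t_+}^+\otimes\Pi_{t_-}^-$, the two factors referring to the cells of each sign.

Define a law $P_\theta$ of the sample by replacing these factors with the laws $Q^+$ and $Q^-$ of Lemma 7. For irregular labels, let $P_\theta$ use independent letters with laws $\pi^{\theta_j}$. Then $P_\theta$ is within $o(1)$ in total variation of the auxiliary law given $\theta$, uniformly in $\theta$.

We claim that $P_\theta\in\mathcal P_k(f_\theta)$. Given the labels and counts, the probability that at most $k$ specified observations carry specified letters is a product of falling factorials of the counts, divided by a number that depends only on the labels. It is thus a polynomial of degree at most $k$ in the counts. Its expectation is the same under $Q^+\otimes Q^-$ as under $\Pi_0^+\otimes\Pi_0^-$. Any $k$ observations therefore have the same joint law as under $P_{f_\theta}^n$, which proves the claim.

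It follows that an error probability in the auxiliary experiment is, up to $o(1)$, a lower bound for its supremum over $f\in\Sigma$ and $P\in\mathcal P_k(f)$.

For Theorem 1, take $\omega=\frac12$. By (10), the event $\|\hat f_n-f_\theta\|_\infty<\Delta$ requires $\hat f_n(x_j)-f_*(x_j)$ to have the sign $\theta_j$ in every blank cell. If $\nu$ is the number of blank cells, this has probability at most
$$\mathrm E\,2^{-\nu}=\Big(1-\frac\lambda{2M}\Big)^M\le e^{-\lambda/2}.$$
Here $\bar a=a_k$, so the lower limit of the minimax risk is at least $(1-e^{-\lambda/2})\,w(1-2\alpha)$. Let $\lambda\to\infty$ and $\alpha\to0$.

For Theorem 2, let $\hat f_n$ be efficient under independence, and consider the event
$$\mathcal E=\big\{\hat f_n(x_j)\ge f_*(x_j)+\Delta-(1+\alpha)C\psi_n\ \text{ for some blank cell }j\big\}.$$
First take $\omega=1$. Then $t_-=0$ and $a_+=a_*$, so Lemma 7 allows $P_\theta=P_{f_\theta}^n$. By efficiency, $\|\hat f_n-f_\theta\|_\infty\le(1+\alpha)C\psi_n$ with auxiliary probability tending to $1$. A blank cell exists with probability at least $1-e^{-\lambda}$, and its sign is $+1$. Hence $\mathcal E$ has probability at least $1-e^{-\lambda}-o(1)$.

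The probability of $\mathcal E$ is the same for $\omega=0$. But now every blank cell has the sign $-1$, so on $\mathcal E$
$$\|\hat f_n-f_\theta\|_\infty\ge2\Delta-(1+\alpha)C\psi_n\ge(1-6\alpha)R_k.$$
The last step uses (10), $C\psi_n\sim\rho(a_*)$ and $\rho(a_*)\le\rho(\bar a)\le R_k$. Letting $\lambda\to\infty$ and $\alpha\to0$ completes the proof. □

## Appendix: Analytic facts

**Lemma A.1.** (i) *The function $I_m(a)$ is non-decreasing in $m$ and at most $a^2/2$. It satisfies $aI_m'(a)\ge\min(a^2,2m)$, and $I_m(a)\le4m\log a$ for $a\ge3$, $m\ge1$.*

(ii) *We have $a_*^2\sim2\log n/(2\beta+1)$, and either $a_k=a_*$ or $a_k>a_*>2\sqrt m$. If $k\to\infty$, then $a_k=n^{o(1)}$ and $I_m(a_k)\sim\log n/(2\beta+1)$.*

***Proof.*** Part (i) follows from (1) and (2), since at $a=2\sqrt m\cosh t$ we have $aI_m'(a)=2m(1+e^{-2t})$ and $t\le\log a$.

The first two claims in (ii) follow from (2) and (4). For each fixed $j\le m$,
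$$2j\log\frac{a_k}{2\sqrt j}\le I_j(a_k)\le I_m(a_k)\le\log\frac1{h(a_*)}\le\log n.$$
Hence $a_k=n^{o(1)}$, and (4) gives the last claim. □

***Proof of the Corollary.*** Definition (1) makes sense for real $m>0$. It is jointly continuous, and $I_{\lambda m}(\sqrt\lambda\,a)=\lambda I_m(a)$. For finite $\kappa$, Lemma A.1 therefore gives $a_k^2/a_*^2\to x^2/2$, where $I_{\kappa/2}(x)=1$. By (2) with $s=2t$, this limit is $\Phi(\kappa)$. For $\kappa=\infty$ we eventually have $a_k=a_*$. Theorem 1, applied to rescaled loss functions, now proves (i). The inequality $\Phi(\kappa)>1$ for $\kappa<1$ is equivalent to $\sinh s>s$.

Part (ii) follows from (i), because $r_{n,k}$ is non-increasing in $k$.

In (iii), the parameter $t$ in (2) tends to infinity, so $a_k^2\sim(m/e)h(a_k)^{-1/m}$. By (3),
$$h(a_k)^{2\beta+1+1/m}\sim\frac{B_*m}{eL^2n}.$$
Since $m^{1/m}\to1$, the formula follows. □

**Lemma A.2.** *For $j\ge1$ and $|x|\ge2\sqrt j$,*
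$$\frac{j!}{e\sqrt j}\,e^{I_j(|x|)}\le\mathrm{He}_j(x)^2\le x^{2j}.$$

***Proof.*** Let $x>0$, and put $s_y=(x+\sqrt{x^2-4y})/2$ for $0\le y\le j$. This decreases in $y$ and satisfies $s_y=x-y/s_y$. The ratios $r_i=\mathrm{He}_{i+1}(x)/\mathrm{He}_i(x)$ obey $r_0=x$ and $r_i=x-i/r_{i-1}$. By induction $s_i\le r_i\le x$, which gives the upper bound.

Differentiating (1) yields $\partial I_y(x)/\partial y=\log(s_y^2/y)$, and $I_0=0$. Hence
$$\log\mathrm{He}_j(x)^2\ge\int_0^j\log s_y^2\,dy=I_j(x)+j\log(j/e).$$
It remains to use $j!\le e\sqrt j\,(j/e)^j$. □

The next lemma is a discrete form of a classical inequality for weighted polynomials (Mhaskar and Saff 1984).

**Lemma A.3.** *Let $q$ be a polynomial of degree at most $2m$ on a Euclidean space $V$, and let $1\le\sigma\le2m$. Suppose that every point of $V$ is within $m^{-4}/400$ of a set $\Gamma$, and that $|q(u)|\le e^{\sigma|u|^2/2}$ for all $u\in\Gamma$ with $|u|\le2\sqrt m+1$. Then*
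$$|q(u)|\le41\,e^{\sigma I_m(|u|)},\qquad u\in V.$$

***Proof.*** Let $\Theta$ be the maximum of $|q(u)|e^{-\sigma|u|^2/2}$ over $|u|\le2\sqrt m$, attained at $u_1$. For a unit vector $v$, the function
$$\zeta\mapsto\zeta^{2m}\,q\big(\sqrt m(\zeta+\zeta^{-1})v\big)\,e^{-\sigma m(1+\zeta^2)}$$
is entire and is bounded by $\Theta$ on the unit circle. The maximum principle at $\zeta=e^{-t}$, together with (2) and $\sigma\ge1$, gives
$$|q(u)|\le\Theta e^{\sigma I_m(|u|)}\le\Theta e^{\sigma|u|^2/2},\qquad u\in V.$$

On the ball of radius $1/(\sigma\sqrt m)$ about $u_1$, the exponent $\sigma|u|^2/2$ differs from its value at $u_1$ by less than $3$. Hence $|q|\le e^3|q(u_1)|$ there. By Markov's inequality, the derivative of $q$ along any diameter of this ball is at most $8e^3m^{7/2}|q(u_1)|$ in absolute value. A point $u_2\in\Gamma$ within $m^{-4}/400$ of $u_1$ therefore has $|q(u_2)|\ge|q(u_1)|/2$. The assumption at $u_2$ gives $\Theta\le2e^3<41$. □

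**Lemma A.4.** *Let $0<h\le1/(\ell+1)$ and $0<\epsilon\le1$. Suppose that $v\in\Sigma_0(\beta,L)$ satisfies $|v|\le A_\beta Lh^\beta$ on a grid that divides $[0,1]$ into equal parts of length at most $\epsilon h$. Then*
$$\sup_{[0,1]}|v|\le(1+c\,\epsilon^{\beta\wedge1})A_\beta Lh^\beta.$$

***Proof.*** For $\beta\le1$ this follows from the Hölder condition. Let $\beta>1$. On any interval of length $d$, the function $v$ is within $Ld^\beta$ of a Taylor polynomial of degree $\ell$, and $v'$ is within $Ld^{\beta-1}$ of its derivative. Lagrange interpolation at $\ell+1$ consecutive grid points thus gives $|v|\le ch^\beta$ on $[0,1]$. Taking $d=h$ and using the equivalence of norms on polynomials of degree $\ell$, we obtain $|v'|\le ch^{\beta-1}$. Comparison with the nearest grid point proves the lemma. □

The last lemma adapts the construction in Section 3 of Korostelev and Nussbaum (1999).

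**Lemma A.5.** *For $0<\alpha<1/4$ there are numbers $B>0$ and $T\ge1$, a non-degenerate interval $J\subset(0,1)$, a density $f_*$ with $f_*\ge B$ on $J$, and a continuous function $g$ supported in $[-T,T]$, such that*
$$\int g=0,\qquad\int g^2<(1-\alpha)^2B/B_*,\qquad g(0)\ge(1-2\alpha)A_\beta.$$
*Moreover, for all sufficiently small $h$, all disjoint intervals $[x_j-Th,x_j+Th)\subset J$ and all signs $\theta_j$,*
$$f_*+Lh^\beta\sum_j\theta_j\,g\big((\cdot-x_j)/h\big)\in\Sigma.$$

***Proof.*** With the extremal function $g_0$ of Section 2, put
$$g(u)=(1-3\alpha/2)\big(g_0(u)-\eta g_0(\eta u)\big),\qquad B=(1-\eta)B_*.$$
For small $\eta>0$, the three relations hold and $g\in\Sigma_0(\beta,1)$. Choose $T$ so that $g$ vanishes outside $[-T/2,T/2]$ and $T^{\beta-\ell}\ge2\|g^{(\ell)}\|_\infty$. The supports of different bumps are then at least $Th$ apart, and their signed sum lies in $\Sigma_0(\beta,L)$.

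Take $f_1\in\Sigma$ with $f_1(x_0)=B_*$. By reflection we may assume $x_0<1$. For small $s>0$ let
$$\phi(x)=\min(x,x_0)+(x-x_0-s)_+.$$
Since $\phi$ is $1$-Lipschitz, $f_1^{(\ell)}\circ\phi$ satisfies the same Hölder condition as $f_1^{(\ell)}$. It is constant on $J'=[x_0,x_0+s]$. Integrate it $\ell$ times with the initial values of $f_1$ at $0$, and add a constant, to obtain $f_2$ with $\int_0^1f_2=1$. Then $\|f_2-f_1\|_\infty\to0$ as $s\to0$. For small $s$, the function $f_*=(1-\eta)f_2+\eta$ is therefore a positive density in $\Sigma(\beta,(1-\eta)L)$, with $f_*\ge B$ on $J'$. Let $J$ be the middle third of $J'$.

For small $h$ the perturbed function is a density, and it remains to check the Hölder condition for a pair of points. If both lie in $J'$, only the bumps contribute. If both lie outside $J$, only $f_*$ contributes. In the remaining case the points are at least $s/3$ apart, and the contribution $O(h^{\beta-\ell})$ of the bumps is absorbed by the slack $\eta L(s/3)^{\beta-\ell}$. □
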